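# Realizable Derivative Action and a Mod 2 Obstruction to Learning Strict Nash Equilibria

Claude

*Autonomous unpublished manuscript*

***Abstract*— Fictitious play with exact derivative action converges in every smoothed game with a unique Nash equilibrium, but exact derivatives cannot be measured. We ask whether some substitute for the differentiator always recovers global convergence. The substitute may be nonlinear, of any order, and designed with knowledge of the game. It must only predict constant play correctly and stably. The answer is no, even when the unique equilibrium is strict. We attach to each such game an invariant in $\mathbb{Z}_2$, called its twist. In a twisted game, every substitute leaves a nonconvergent solution, under both fictitious play and gradient play. We exhibit a twisted $4\times10$ game, and all nearby games are also twisted. Conversely, in almost every untwisted square game, the standard approximate differentiator with one extra state gives global convergence. Logit smoothing at level $\tau$ generically removes the obstruction in square games, but a twisted game then requires a gain exponential in $1/\tau$.**

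## I. Overview

This paper asks how much of the power of exact derivative action in repeated games survives implementation.

The background is as follows. In continuous-time *fictitious play* (FP), each player uses a best response to the running average, $q$, of the opponent's play. In *gradient play* (GP), each player takes a projected gradient step instead. Shamma and Arslan [16] let the players respond to the forecast $q+\gamma\dot q$. With $\gamma=1$, this makes FP converge from every initial condition in every smoothed game with a unique equilibrium [16, Theorem 3.1]. The equations are implicit, however, and the guarantee is lost when $\dot q$ is replaced by the output of a first-order approximate differentiator. The same paper reports that a modified differentiator lessens the error without removing it.

Is the differentiator to blame? We replace it by an arbitrary finite-dimensional dynamic compensator, called a *forecaster*. Our one substantive requirement is that if play is held constant, then the forecaster settles stably on that constant. The answer turns out to depend on one bit of information about the game.

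A short chronology of negative results on learning is: 1964, FP can cycle [17]; 2003, no uncoupled dynamics without auxiliary states converge throughout a certain family of games [8]; 2008, many standard dynamics can avoid a unique strict equilibrium [21]; 2023, no dynamics converge, in a Lyapunov sense, to the circle of equilibria of a certain degenerate game [12]; and 2026, a similar barrier holds for first-order equilibria of continuous games [18]. The first three results restrict the form of the dynamics. The last two need a loop in the equilibrium set.

The closest work concerns higher-order dynamics. The papers [19], [20] show that regular completely mixed equilibria can be locally stabilized, although no single design serves all games. They and [1] also identify mixed equilibria that certain internally stable compensators cannot stabilize. These obstructions are local. Here a single open set of finite games defeats every forecaster, including coupled and nonlinear ones. It does so although the equilibrium is unique and pure, and is locally stable for every forecaster.

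Globally convergent dynamics do exist if strategies need not be responses to forecasts [2], [22]. In discrete time, calibrated forecasts can produce approximate equilibrium in most periods [6]. A different conflict between prediction and optimization, caused by uncertainty about payoffs, appears in [7].

Our tools have the following sources. The mod 2 index is classical in parametrized fixed point theory [4], [5]. Deforming a stable vector field along its own flow is an argument of [10], applied to families of vector fields in [11]. That payoff-improving dynamics share the same topological invariants is the idea behind [3], which uses the ordinary index. The ordinary index equals $+1$ in all games considered here.

Section II defines forecasters. Section III defines the twist and computes it in an example. Section IV proves nonconvergence in twisted games, Section V proves the converses, and Section VI lists what remains open.

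**Notation**

— $\Delta(m)$ is the probability simplex in $\mathbb{R}^m$, and $|\cdot|$ is the Euclidean norm.

— $\sigma$ is the logit function, $\sigma(x)_j=e^{x_j}/\sum_k e^{x_k}$.

— $S^k$ is the $k$-dimensional sphere.

## II. Setup

### A. Static Game

Player $\mathcal P_i$, $i=1,2$, has $m_i\ge2$ actions and utility $p_i^TM_ip_{-i}$. Let $K=\Delta(m_1)\times\Delta(m_2)$. Except in Section V-B, we assume that *the game has exactly one Nash equilibrium, $p^*$, and it is strict.*

We place the origin at $p^*$ and identify the affine hull of $K$ with $\mathbb{R}^n$, where $n=m_1+m_2-2$. Let $\Pi$ be the projection onto $K$. Let $\ell(p)$ be the total probability that the two players assign to nonequilibrium actions. Then $\ell$ is linear, and $|p|\le2\ell(p)$ on $K$.

For a forecast $y=(y_1,y_2)$, let $v(y)\in\mathbb{R}^n$ be the component of $(M_1y_2,M_2y_1)$ parallel to $K$. The game is *nonsingular* if the affine map $v$ is bijective. This is the nonsingularity condition of [16], and it holds for almost all games with $m_1=m_2$. Define the regret

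$$R(p,y)=\max_{s\in K}\,(s-p)^Tv(y).$$

It is affine in $p$. For $p\in K$, it vanishes exactly when $p$ is a best response to $y$.

For $\tau>0$, the smoothed best response is $\beta_\tau(y)=(\sigma(M_1y_2/\tau),\sigma(M_2y_1/\tau))$. It maximizes utility plus $\tau$ times entropy, so

$$R(\beta_\tau(y),y)\le\tau\log(m_1m_2).\tag{1}$$

Suppose that on some compact set of forecasts, each equilibrium action beats its alternatives by more than $\mu>0$. Then on that set, for small $\tau$,

$$|\beta_\tau|<e^{-\mu/\tau},\qquad\|\nabla\beta_\tau\|<e^{-\mu/\tau}.\tag{2}$$

By (1) and (2), $\beta_\tau$ has a unique fixed point $p^\tau$ for small $\tau$, and $p^\tau\to0$ as $\tau\to0$.

Throughout, $\rho>0$ is a radius such that for $|q|,|y|\le\rho$, the only best response to $y$ is $0$, and $\Pi[q+v(y)]=0$. By strictness, every small radius qualifies.

### B. Forecasters

Consider a system driven by the players' strategies, $p(t)\in K$:

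$$\dot q=p-q,\qquad\dot r=g(q,r),\qquad y=h(q,r).\tag{3}$$

Write $x=(q,r)$ and $\dot x=f(x,p)$.

*Definition 2.1:* System (3) is a *forecaster* if:

1) $g$ and $h$ are Lipschitz on a compact convex state space $X$, which is forward invariant under all inputs.
2) For each constant input $p\in K$, there is a rest point $\bar x(p)$ that is globally asymptotically stable in $X$, and $h(\bar x(p))=p$.

The map $\bar x$ is continuous, since its graph is compact. Under a constant input, convergence is uniform on $X$. Hence $\bar x(p)$ is the only solution on $(-\infty,0]$ with constant input $p$. Also, $p(t)\to p$ implies $x(t)\to\bar x(p)$.

The *gain* of a forecaster is the least $\Gamma\le\infty$ such that

$$|y(0)-p^\circ|\le\Gamma\sup_{t\le0}|p(t)-p^\circ|$$

for all $p^\circ\in K$ and all solutions in $X$ defined on $(-\infty,0]$.

The approximate differentiator of [16] is the forecaster

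$$\dot r=\lambda(q-r),\qquad y=q+\gamma\dot r,\qquad X=K\times K.\tag{4}$$

Here $q$ is an average of past values of $p$, and $\dot r$ is an average of past values of $p-q$. The gain is therefore at most $1+2\gamma$ for every $\lambda$. Every stable linear compensator with identity steady-state gain is also a forecaster, with $r$ confined to a large ellipsoid.

### C. Dynamic FP and GP

The loop is closed in one of three ways:

- *Classical FP* ($\tau=0$): $p$ is measurable, and $R(p(t),y(t))=0$ almost everywhere.
- *Smooth FP* ($\tau>0$): $p=\beta_\tau(y)$.
- *GP*: $p=\Pi[q+v(y)]$.

The loop is *globally convergent* if, along every solution in $X$, $q(t)$ tends to $p^*$, or to $p^\tau$ in the smooth case.

## III. The Twist of a Game

Exact derivative action FP is the implicit equation $\dot q=\beta_\tau(q+\gamma\dot q)-q$. Freeze $q$ at the equilibrium and set $z=q+\gamma\dot q$. Then

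$$z=(1-\gamma)p^\tau+\gamma\beta_\tau(z).\tag{5}$$

At $\gamma=0$ and $\gamma=1$, the only solution is $z=p^\tau$. At intermediate gains there may be spurious solutions, which typically form closed curves. The twist counts these curves modulo 2, taking account of how the linearized equation rotates along each one.

### A. A Mod 2 Index

Let $U\subset\mathbb{R}^{k+1}$ be open, and let $G:U\to\mathbb{R}^k$ be continuous with a compact zero set. Choose a compact neighborhood of the zero set, and $\varepsilon>0$ such that $|G|\ge\varepsilon$ on its boundary. Collapse the complement of this neighborhood to a point, and likewise the vectors of norm at least $\varepsilon$ in $\mathbb{R}^k$. This gives a map $S^{k+1}\to S^k$. Its class in the first stable homotopy group of spheres, $\mathbb{Z}_2$, is denoted $\iota(G,U)$.

We use the following properties.

**(I1)** The index depends only on the restriction of $G$ to a neighborhood of its zeros, and it is $0$ if there are none. It is unchanged by homeomorphisms of $\mathbb{R}^{k+1}$ and linear isomorphisms of $\mathbb{R}^k$.

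**(I2)** The index is constant along a homotopy whose zeros stay in a compact subset of $U$.

**(I3)** Variables can be eliminated. The map $(\xi,w)\mapsto(H(\xi,w),\,w-a(\xi))$ on $U\times\mathbb{R}^j$ has the same index as $\xi\mapsto H(\xi,a(\xi))$ on $U$.

**(I4)** Let $G$ be defined on a convex body $B$, with no zeros on $\partial B$. If $k\le2$, then $\iota(G,\operatorname{Int}B)=0$. If $k\ne3$ and $\iota(G,\operatorname{Int}B)=0$, then $G|_{\partial B}$ extends over $B$ without zeros.

**(I5)** Let $k=2$ and $G(te^{i\theta},\gamma)=e^{i\theta}H(t,\gamma)$, where $t>0$. If $H$ is smooth and has exactly one zero, which is nondegenerate, then the index is $1$.

These are standard; see [13, Section 7] and [9, Sections 4.2 and 4.J]. Property (I3) follows by deforming $H(\xi,w)$ linearly to $H(\xi,a(\xi))$, then deforming $a$ to $0$, which leaves a suspension. In (I4), the index is the stable class of $G/|G|:S^k\to S^{k-1}$. The group $\pi_k(S^{k-1})$ vanishes for $k\le2$ and is stable for $k\ge4$. In (I5), the preimages of two small values are circles that link once, so the class is that of the Hopf map.

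### B. Definition of the Twist

Call a continuous map $T:\mathbb{R}^n\to K$ *$\rho$-improving* if, for $p\in K$,

$$|T(p)|<\rho\ \text{ when }|p|\le\rho,\qquad(T(p)-p)^Tv(p)>0\ \text{ when }|p|\ge\rho.$$

Since $R(p,p)$ is bounded away from zero on $K\cap\{|p|\ge\rho\}$, the following maps are $\rho$-improving:

- The map $\beta_\tau$ for small $\tau$, by (1) and (2).
- The GP map $\Pi[p+v(p)]$, for which $(T(p)-p)^Tv(p)\ge|T(p)-p|^2$.
- For small $\varepsilon$, the map $T^\varepsilon(p)=(T_1(p_2),T_2(p_1))$ that weights each action in proportion to the positive part of $\varepsilon+\text{(its payoff)}-\text{(the best payoff)}$.

The last two maps vanish for $|p|\le\rho$.

*Definition 3.1:* Let $T$ be $\rho$-improving, and let $b\in K$ satisfy $|b|<\rho$. The *twist* of the game is $\nu=\iota(G,U_\rho)$, where

$$G(p,\gamma)=p-(1-\gamma)b-\gamma T(p),\qquad U_\rho=\{|p|>\rho\}\times(0,1).\tag{6}$$

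The game is *twisted* if $\nu=1$.

*Lemma 3.1: The twist does not depend on $T$, $b$, or $\rho$. All sufficiently close games have the same unique strict equilibrium and the same twist.*

*Proof:* Zeros of $G$ have $p\in K$. None lies on $\partial U_\rho$, by the two defining properties of $T$. The admissible pairs $(T,b)$ form a convex set, so (I2) gives independence of $(T,b)$. For the GP map and $b=0$, there are no zeros with $0<|p|\le\rho$, so (I1) gives independence of $\rho$.

For a nearby game, $\rho/2$ is an admissible radius, and a fixed $\rho/2$-improving map remains so. This excludes other equilibria and preserves $\nu$. ∎

### C. A Twisted Game

Player $\mathcal P_1$ either abstains (action $0$) or makes one of three throws $k\in\{1,2,3\}$, read modulo 3. Player $\mathcal P_2$ either abstains or makes a throw $k$ at one of three stakes, A, B, or C. The *label* of an action is its throw, or $0$ for abstention.

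Player $\mathcal P_1$ receives $1$ if the two labels agree and $0$ otherwise, so this is a unit vector game [14]. Player $\mathcal P_2$ receives:

| | $\mathcal P_1$ plays $0$ | $k-1$ | $k$ | $k+1$ |
|---|---|---|---|---|
| abstain | $0$ | $0$ | $0$ | $0$ |
| $(\mathrm A,k)$ | $-1$ | $59$ | $-1$ | $-61$ |
| $(\mathrm B,k)$ | $-7$ | $-127$ | $233$ | $-127$ |
| $(\mathrm C,k)$ | $-120$ | $-1320$ | $-120$ | $1080$ |

As the opponent's throw becomes more predictable, $\mathcal P_2$ first wants to beat it, then to match it, and finally to lose to it.

*Theorem 3.1: Mutual abstention is the only Nash equilibrium of this game. It is strict, and the game is twisted.*

*Proof:* **Best responses.** Let $(s_0,\dots,s_3)$ be a forecast of $\mathcal P_1$, with entries summing to one. Put

$$a_k=s_{k-1}-s_{k+1},\qquad b_k=2s_k-s_{k-1}-s_{k+1}.$$

The three stakes pay $60a_k-1$, $120b_k-7$, and $-1200a_k-120$.

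Let $\omega=e^{2\pi i/3}$, $\zeta=\sum_{k=1}^3s_k\omega^k$, and $\phi_k=\arg(\omega^k/\zeta)$. Then

$$a_k=\tfrac2{\sqrt3}|\zeta|\sin\phi_k,\qquad b_k=2|\zeta|\cos\phi_k.$$

Thus the payoffs of $\mathcal P_2$ depend only on $\zeta$. Set $t=20\max_kb_k$, so that $20|\zeta|\le t\le40|\zeta|$.

The identities $b_k=2a_{k+1}+a_k$ and $3a_k=2b_{k-1}+b_k$ give $\max a_k\le\max b_k\le3\max a_k$. By reflection, the same holds with $-a_k$ in place of $a_k$. We obtain the following table, whose last column comes from comparing adjacent rows.

| Choice | Best payoff lies in | Best throw has $\phi_k$ in | Optimal only if |
|---|---|---|---|
| abstain | $\{0\}$ | | $t\le1$ |
| A | $[t-1,\ 3t-1]$ | $[30^\circ,150^\circ]$ | $1/3\le t\le2$ |
| B | $\{6t-7\}$ | $[-60^\circ,60^\circ]$ | $7/6\le t\le113/14$ |
| C | $[20t-120,\ 60t-120]$ | $[-150^\circ,-30^\circ]$ | $t\ge113/54$ |

Fix a small $\varepsilon<1/4$. For $\varepsilon$-optimal actions, the bounds on $t$ widen arbitrarily little, and the angle intervals widen by at most $10^\circ$ at each end.

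Represent label $k$ by $\omega^k$ and label $0$ by $0$. Let $W(\zeta)$ be the convex hull of the labels of the $\varepsilon$-optimal actions. Then $W(\zeta)=\{0\}$ near $\zeta=0$. For $\zeta\neq0$ and $w\in W(\zeta)$, we have:

a) If $t\le1.1$, only abstention and stake A occur. So $w=0$ or $\operatorname{Im}(w/\zeta)>0$.

b) If $1.1\le t\le9$, abstention does not occur, and stakes A and C do not occur together. All angles then lie in $[-70^\circ,160^\circ]$, or all lie in $[-160^\circ,70^\circ]$. These arcs are shorter than $240^\circ$, so at most two labels occur, and their angles differ by $120^\circ$. Hence $|w|\ge1/2>9/20\ge|\zeta|$ and $|\arg(w/\zeta)|\le160^\circ$.

c) If $t\ge9$, only stake C occurs. So $\operatorname{Im}(w/\zeta)<0$.

In particular,

$$\zeta\in W(\zeta)\ \Longrightarrow\ \zeta=0.\tag{7}$$

**Uniqueness.** At an equilibrium, $\mathcal P_1$ uses only labels that $\mathcal P_2$ uses, so $\zeta\in W(\zeta)$. By (7), $\mathcal P_2$ abstains, and then so does $\mathcal P_1$. Strictness is clear from the payoffs.

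**Reduction to the plane.** Take $T=T^\varepsilon$ and $b=0$ in (6). Deform $T_1$ linearly to the linear map $L$ that sends $p_2$ to its distribution of labels. Along this homotopy, a zero with $|p|\le\rho$ has $p_2=0$, and hence $p=0$. A zero with $\gamma=1$ has $\zeta\in W(\zeta)$, and again $p=0$. So (I2) applies.

We are left with $(p_1-\gamma Lp_2,\ p_2-\gamma T_2(p_1))$. Its zeros with $|p|>\rho$ are those with $\zeta\ne0$. Use $(\zeta,\,s_1+s_2+s_3)$ as coordinates for $p_1$. Eliminating $p_2$ and then $s_1+s_2+s_3$ by (I3) shows that $\nu$ is the index of

$$\zeta-\gamma^2w(\zeta),\qquad\zeta\ne0,\quad0<\gamma<1,$$

for a continuous selection $w(\zeta)\in W(\zeta)$.

**The index.** By a)–c), all zeros have $1.1<t<9$. On the closed annulus $1.1\le t\le 9$, write $w(\zeta)/\zeta=me^{i\phi}$, with $m>1$ and $|\phi|<\pi$ continuous. We have $\phi>0$ at $t=1.1$ and $\phi<0$ at $t=9$.

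Deform $(m,\phi)$ linearly to $(2,(5-t)/2)$. All of these inequalities persist. A zero requires $\phi=0$ and $\gamma^2m=1$, so no zero reaches the boundary. In the coordinates $t$ and $\theta=\arg\zeta$, the final map is a positive multiple of

$$e^{i\theta}\left(1-2\gamma^2e^{i(5-t)/2}\right).$$

The second factor vanishes only at $(t,\gamma)=(5,1/\sqrt2)$, where its partial derivatives are $i/2$ and $-2\sqrt2$. By (I5), $\nu=1$. ∎

Adding strictly dominated actions does not change $\nu$. Indeed, $T^\varepsilon\circ\Pi$ gives them no weight, so (I3) eliminates their coordinates. By Lemma 3.1, twisted games form a nonempty open set whenever $m_1\ge4$ and $m_2\ge10$. In particular, nonsingular twisted games exist.

## IV. Nonconvergence in Twisted Games

### A. General Feedback

The next theorem allows any rule $p=u(x)$ whose steady-state response improves payoffs.

*Theorem 4.1: Consider a forecaster and a Lipschitz map $u:X\to K$. Let $b\in K$ with $|b|<\rho$, let $x^*=\bar x(b)$, and suppose $u(x^*)=b$. For $\gamma\in[0,1]$, set $u_\gamma=(1-\gamma)b+\gamma u$ and consider*

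$$\dot x=f(x,u_\gamma(x)).\tag{8}$$

*Assume that:*

1) *The map $T=u\circ\bar x\circ\Pi$ is $\rho$-improving.*
2) *There is a closed neighborhood $N$ of $x^*$ in $X$, containing $\bar x(p)$ whenever $|p|\le\rho$, such that for each $\gamma$ the only solution of (8) that stays in $N$ on $(-\infty,0]$ is $x^*$.*

*If every solution of (8) with $\gamma=1$ converges to $x^*$, then $\nu=0$.*

*Proof:* Translate $X\subset\mathbb{R}^d$ so that $x^*=0$. Let $\Phi^\gamma_t$ be the flow of (8), and let $\pi$ be the projection onto $X$. We compute one index in two ways.

**Uniform attraction.** For each $\eta>0$ there is a time $t(\eta)$, independent of $\gamma$, such that a solution that has stayed in $N$ for at least that long satisfies $|x|<\eta$. Otherwise, time shifts and the Arzelà–Ascoli theorem would give a solution contradicting assumption 2).

Choose $\eta$ with $X\cap\{|x|\le\eta\}\subset N$. Since $0$ is a rest point for all $\gamma$, there is $\delta>0$ such that solutions from $|x|\le\delta$ satisfy $|x|<\eta$ on $[0,t(\eta)]$. They can then never reach $|x|=\eta$. So they converge to $0$, uniformly in the initial state and in $\gamma$.

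For $\gamma=0$, all solutions converge to $0$ by Definition 2.1. For $\gamma=1$, they do so by hypothesis. Compactness now gives $t_1>0$ such that

$$|\Phi^\gamma_{t_1}(x)|<\delta\quad\text{whenever }|x|\le\delta\text{ or }\gamma\in\{0,1\}.\tag{9}$$

**First computation.** Let $U=\{x\in\mathbb{R}^d:|x|>\delta\}\times(0,1)$. For a field $w(x,\gamma)$ with values in the tangent cones of $X$, define

$$[w](x,\gamma)=x-\pi x-w(\pi x,\gamma).$$

The vector $x-\pi x$ is an outward normal at $\pi x$. Hence $[w]$ vanishes exactly when $x\in X$ and $w(x,\gamma)=0$.

Let $w_0=f(x,u_\gamma(x))$, and let $w_t=(\Phi^\gamma_t(x)-x)/t$ for $0<t\le t_1$. This is a homotopy of such fields, because $X$ is convex and invariant. Its zeros are rest points or periodic points. None lies on $\partial U$, since solutions starting there converge to $0$.

Continue with the fields $(s\Phi^\gamma_{t_1}(x)-x)/t_1$ as $s$ decreases from $1$ to $0$. By (9), there are no zeros on $\partial U$. At $s=0$ there are none in $U$. Therefore

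$$\iota([w_0],U)=0.\tag{10}$$

**Second computation.** By (I3), the index in (10) equals that of

$$\big(x-\pi x-f(\pi x,\Pi p),\ \ p-u_\gamma(\pi x)\big)\tag{11}$$

on $\{|x|>\delta\}\times\mathbb{R}^n\times(0,1)$.

At any zero of (11), $p\in K$ and $x=\bar x(p)$ is a rest point of (8). If $|x|\le\delta$ or $|p|\le\rho$, then $x\in N$, which forces $(x,p)=(0,b)$. The conditions $|x|>\delta$ and $|p|>\rho$ thus select the same zeros. By (I1), we may change the domain to $\mathbb{R}^d\times U_\rho$.

Wherever the first component of (11) vanishes, $u(\pi x)=T(p)$. Deforming the second component linearly to the map $G(p,\gamma)$ of (6) therefore leaves the zero set fixed.

Next deform $f(\pi x,\Pi p)$ linearly to $-\pi x$. Both lie in the tangent cone, so the zeros stay in the product of $X$ and the compact zero set of $G$. The result is $(x,G(p,\gamma))$, whose index is $\nu$ by (I3). Comparing with (10) gives $\nu=0$. ∎

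### B. Fixed Forecasters

*Theorem 4.2: Consider a twisted game and any forecaster. There exist $\varepsilon_0,\tau_0>0$ such that GP, and FP for each $\tau\in[0,\tau_0]$, has a solution with*

$$\liminf_{t\to\infty}|q(t)-p^*|\ge\varepsilon_0.$$

*Proof:* Let $x^*=\bar x(0)$ and $O=\{x\in X:|x-x^*|<\eta\}$. Choose $\eta$ so that solutions from $O$ with zero input keep $|q|,|y|\le\rho/2$. We first find, for each loop, a solution that never enters $O$.

**GP.** Apply Theorem 4.1 with $u(x)=\Pi[q+v(h(x))]$, $b=0$, and $N=\{|q|\le\rho,\ |h(x)|\le\rho\}$. Then $T$ is the GP map on $K$. Assumption 2) holds because $u=0$ on $N$. Since $\nu=1$, some solution fails to converge to $x^*$, and it cannot enter $O$.

**Smooth FP.** Let $N=X\cap\{|x-x^*|\le\eta/2\}$. Let $\kappa:X\to[0,1]$ be Lipschitz, equal to $0$ on $N$ and to $1$ outside $O$. Set $u(x)=\kappa(x)\beta_\tau(h(x))$ and $b=0$. Choose $\rho'\le\rho$ so that $\bar x(p)\in N$ for $|p|\le\rho'$.

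For small $\tau$, the map $T$ is $\rho'$-improving. Indeed, $\beta_\tau$ is $\rho'$-improving, and wherever $\kappa(\bar x(p))<1$, the only best response to $p$ is $0$. Assumption 2) holds as before, so Theorem 4.1 gives a solution that does not converge to $x^*$.

As $\tau\to0$, $u$ tends uniformly to zero on $\{|h|\le\rho\}$. For small $\tau$, continuous dependence shows that solutions from $O$ reach a neighborhood of $x^*$ from which zero-input solutions stay in $N$. These solutions converge to $x^*$. The nonconvergent solution therefore avoids $O$. Along it $\kappa=1$, so it is a solution of smooth FP.

**Classical FP.** Let $\tau\to0$ along a sequence of the solutions just found. Pass to a subsequence on which $x$ converges uniformly, and $p$ converges weakly, on bounded intervals. Since $f$ and $R$ are affine in $p$, (1) shows that the limit solves classical FP. It also avoids $O$.

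**Empirical frequencies.** Choose $t_2$ so that all zero-input solutions are within $\eta/2$ of $x^*$ at time $t_2$. By Gronwall's inequality, there is $c>0$, depending only on the forecaster and $\eta$, such that every solution avoiding $O$ satisfies $\int_t^{t+t_2}|p|\ge c$ for all $t$. Since $\frac d{dt}\ell(q)=\ell(p)-\ell(q)$ and $\ell(p)\ge|p|/2$, we get $\liminf\ell(q(t))\ge ce^{-t_2}/2$. ∎

### C. Forecasters Tuned to the Smoothing

In Theorem 4.2, $\tau_0$ depends on the forecaster. The next result is uniform over forecasters. Let $\mu^*$ be the smallest loss from a unilateral deviation from $p^*$ to another pure action. In the game of Theorem 3.1, $\mu^*=1$.

*Theorem 4.3: Consider a twisted game, and let $0<\mu<\mu^*$. For all sufficiently small $\tau>0$, every forecaster that makes smooth FP globally convergent has gain $\Gamma>e^{\mu/\tau}$.*

*Proof:* Shrink $\rho$ so that (2) applies on $|y|\le\rho$. Take $\tau$ so small that (2) holds and $\beta_\tau$ is $\rho$-improving. These choices depend only on the game and $\mu$.

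Suppose $\Gamma\le e^{\mu/\tau}$. Set $u=\beta_\tau\circ h$, $b=p^\tau$, and $N=\{|h|\le\rho\}$. Assumption 1) of Theorem 4.1 holds. A solution of (8) that stays in $N$ on $(-\infty,0]$ satisfies

$$\sup|y-b|\le\Gamma\sup|p-b|\le\Gamma\Big(\max_{|y|\le\rho}\|\nabla\beta_\tau\|\Big)\sup|y-b|.$$

The coefficient on the right is less than one. Hence $y\equiv b$, $p\equiv b$, and $x\equiv\bar x(b)$, which is assumption 2).

So some solution does not converge to $\bar x(b)$. If $q\to b$ along it, then $\dot q\to0$, because $\dot q$ is Lipschitz in time. This would give $p\to b$ and $x\to\bar x(b)$, a contradiction. ∎

Thus, at a fixed small $\tau$, no bandwidth $\lambda$ and no $\gamma\le1$ make (4) globally convergent in a twisted game. Neither does any other differentiator of comparable gain.

## V. Convergent Forecasters

We will twice use the following fact [15]. In a cascade on a compact invariant set, a rest point is globally asymptotically stable if it is so for the driving system, and for the driven system with its input at rest.

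### A. Untwisted Games

When $\nu=0$, a forecast can be moved from $p$ toward the equilibrium without ever making $p$ a best response, and this can be done continuously in $p$.

*Lemma 5.1: Consider a nonsingular game with $\nu=0$, and let $\alpha=\rho/4$. There is a Lipschitz map $c:K\times[0,1]\to\mathbb{R}^n$ such that:*

1) *$c(p,a)=p$ if $a=0$ or $\ell(p)\le\alpha$.*
2) *$R(p,c(p,a))>0$ if $\ell(p)\ge\alpha$.*
3) *The only best response to $c(p,1)$ is $0$.*

*Proof:* Let $T$ be the GP map, which vanishes on $K\cap\{\ell\le2\alpha\}$. Fix $s^\circ\in\operatorname{Int}K$, and for small $\varepsilon>0$ set

$$G_\varepsilon(p,\gamma)=p-(1-\varepsilon)\gamma T(p)-\varepsilon s^\circ.$$

By (I2), $\iota(G_\varepsilon,U_\rho)=\nu$. All zeros have $p\in\operatorname{Int}K$, and those with $|p|\le\rho$ have $p=\varepsilon s^\circ$. The zeros in $U_\rho$ are therefore exactly the zeros in the convex body

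$$B=\{p\in K:\ell(p)\ge2\alpha\}\times[0,1],$$

and they are interior to $B$.

Nonsingularity forces $m_1=m_2$, so $n$ is even. By (I4), there is a nowhere vanishing continuous $w$ on $B$ that equals $-G_\varepsilon$ on $\partial B$. Extend it by $w=\varepsilon s^\circ-p$ to the collar $\alpha\le\ell(p)\le2\alpha$.

For $\ell(p)\ge\alpha$, let $\omega(p,a)$, $a\in[0,1]$, traverse three paths of payoff vectors in turn. Along each one, $p$ fails to maximize $s^T\omega$ over $s\in K$.

- First take the segment from $v(p)$ to $w(p,1)$. For small $\varepsilon$, both ends have positive inner product with $T(p)-p$.
- Then follow $w(p,\gamma)$ as $\gamma$ decreases from $1$ to $0$. For interior $p$, it suffices that $w\ne0$. For $p\in\partial K$, the point $p+w$ lies in $K$ and does strictly better than $p$.
- Finally take the segment from $w(p,0)=\varepsilon s^\circ-p$ to $v(0)$. Both ends have positive inner product with $-p$.

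Let $\kappa(p)\in[0,1]$ be continuous, equal to $0$ for $\ell\le\alpha$ and to $1$ for $\ell\ge2\alpha$. Define

$$c(p,a)=v^{-1}\big(\kappa(p)\,\omega(p,a)+(1-\kappa(p))\,v(p)\big).$$

Property 1) is immediate. Property 2) was shown above for $\ell\ge2\alpha$. It holds on the collar because there $v(p)$ and all $\omega(p,a)$ have positive inner product with $-p$. Property 3) holds because $c(p,1)=(1-\kappa(p))p$ has norm at most $\rho$.

Properties 2) and 3) survive small uniform perturbations. So we may replace $c-p$ by a Lipschitz approximation that still vanishes on the closed set in 1). ∎

*Theorem 5.1: Consider a nonsingular game with $\nu=0$. There is a forecaster of finite gain that makes GP, classical FP, and smooth FP for all small $\tau$ globally convergent.*

*Proof:* Add one state, $a\in[0,1]$, to the approximate differentiator:

$$\dot r=\lambda(q-r),\qquad\dot a=\chi(e)-a,\qquad y=c(q,a),$$

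$$z=q+\dot r,\qquad e=\min\{R(z,y),\ |z-\Pi[q+v(y)]|\}.$$

Here $z$ estimates current play, and $e$ tests whether play is responding to the forecast.

By Lemma 5.1, there is $\varepsilon>0$ such that $e\ge3\varepsilon$ whenever $z=q$ and $\ell(q)\ge\alpha$. Let $\chi$ be Lipschitz with values in $[0,1]$, equal to $1$ on $(-\infty,\varepsilon]$ and to $0$ on $[2\varepsilon,\infty)$. The set $X=K\times K\times[0,1]$ is invariant.

**This is a forecaster.** Under a constant input $p$, $(q,r)$ tends exponentially to $(p,p)$. At that point, $\chi(e)$ does not depend on $a$, and it equals $0$ if $\ell(p)\ge\alpha$. The cascade thus has a globally asymptotically stable rest point. At this rest point $y=p$, by property 1).

**The gain is finite.** Suppose $|p-p^\circ|\le\eta$ on $(-\infty,0]$. Then $|q-p^\circ|\le\eta$ and $|z-p^\circ|\le3\eta$. If $\ell(p^\circ)\le\alpha$, then $|y-p^\circ|=|c(q,a)-c(p^\circ,a)|=O(\eta)$. If $\ell(p^\circ)\ge\alpha$ and $\eta$ is below a fixed threshold, then $\chi(e)\equiv0$, so $a\equiv0$ and $y=q$. For larger $\eta$, it suffices that $y$ is bounded.

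**The loop converges.** The speeds of $q$ and $a$, and hence of $y$, are bounded independently of $\lambda$. From $\dot z=\lambda(p-z)+\dot q$, we get

$$z(t)=\int_0^t\lambda e^{-\lambda(t-s)}p(s)\,ds+O(1/\lambda)+o(1)\quad\text{as }t\to\infty.$$

Under FP, (1) gives $R(p(s),y(t))\le\tau\log(m_1m_2)+O(t-s)$. Under GP, $|p(s)-p(t)|=O(t-s)$. Since $R$ is affine in its first argument, both cases give

$$\limsup_{t\to\infty}e\le\tau\log(m_1m_2)+O(1/\lambda),$$

with $\tau=0$ for GP. Fix $\lambda$ large and take $\tau$ small, so that this bound is below $\varepsilon$. Then $a\to1$.

By property 3), there is $a_0<1$ such that $0$ is the only best response on the compact set $c(K\times[a_0,1])$. Eventually $y$ stays in this set. From then on:

- Under classical FP, $p=0$.
- Under GP, there is $\delta>0$ such that $\Pi[\xi+v(y)]=0$ for $|\xi|\le\delta$. Since $\Pi$ is nonexpansive, $|p|\le\max\{|q|-\delta,0\}$.
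- Under smooth FP with $\tau$ small, $c(p^\tau,a)=p^\tau$, and (2) gives $|p-p^\tau|\le\frac12|q-p^\tau|$.

In each case, $\dot q=p-q$ carries $q$ to the equilibrium. ∎

Theorems 4.2, 4.3, and 5.1 combine into an exact criterion.

*Corollary 5.1: For a nonsingular game whose only Nash equilibrium is strict, the following are equivalent:*

- *The twist is zero.*
- *Some forecaster makes classical FP globally convergent.*
- *Some forecaster makes GP globally convergent.*
- *Smooth FP can be made globally convergent with gain bounded as $\tau\to0$.*

The four actions of $\mathcal P_1$ in Theorem 3.1 cannot be reduced.

*Proposition 5.1: If one player has at most three actions, then $\nu=0$.*

*Proof:* Suppose $m_1\le3$. Use $T^\varepsilon$ and $b=0$ in (6), and eliminate $p_2$. This leaves $p_1-\gamma T_1(\gamma T_2(p_1))$, with values in $\mathbb{R}^{m_1-1}$. Perturb toward an interior point of $\Delta(m_1)$, as in the first paragraph of the proof of Lemma 5.1. The index is then computed on a convex body, and (I4) applies with $k\le2$. ∎

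### B. Fixed Smoothing

Theorem 4.3 cannot be strengthened to outright impossibility. We now drop the standing assumption, so the unsmoothed game may have mixed equilibria.

*Theorem 5.2: Consider a nonsingular game and $\tau>0$. Assume that $\beta_\tau$ has a unique fixed point, at which $I-\nabla\beta_\tau$ is invertible. Then some forecaster makes smooth FP globally convergent.*

*Proof:* Move the origin to the fixed point and write $\beta=\beta_\tau$. By nonsingularity, $\beta$ is a diffeomorphism of $\mathbb{R}^n$ onto $\operatorname{Int}K$. We will bend the flow of $\dot r=p-r$ near the single point $r=\beta^{-1}(p)$.

Fix $t_0>\max_K|p|$. For unit vectors $\theta$, the function $w(t,\theta)=\beta(t\theta)/t-\theta$ extends smoothly to $0\le t\le t_0$ and never vanishes. Let $e=w/|w|$, and solve

$$\partial_tQ=\big((\partial_te)e^T-e(\partial_te)^T\big)Q,\qquad Q(0,\theta)=I.$$

Then $Q$ is a smooth family of rotations with $Q(t,\theta)e(0,\theta)=e(t,\theta)$.

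Choose $0<\kappa<\min\{1,\min|w|\}$. Let $\psi:\mathbb{R}^n\to[0,1]$ be smooth and radial, with $\psi(0)=1$ and $\psi(\xi)=0$ for $|\xi|\ge\kappa$. Define

$$\Psi_{t,\theta}(\xi)=Q\big(t+\psi(\xi)(t_0-t),\theta\big)\,Q(t,\theta)^{-1}\xi.$$

This map rotates each sphere about the origin, so it is a diffeomorphism. It is the identity for $|\xi|\ge\kappa$ and for $t=t_0$.

Write the image under $\Psi_{t,\theta}$ of the vector field $w(t,\theta)-\xi$ as $w(t,\theta)-\xi+D_{t,\theta}(\xi)$. Then $D$ is smooth in all variables, and it vanishes for $|\xi|\ge\kappa$ and for $t=t_0$. Set

$$F(r,p)=p-r+tD_{t,\theta}(r/t-\theta)\quad\text{if }p=\beta(t\theta),\ 0<t\le t_0,$$

and $F(r,p)=p-r$ otherwise. The field $F$ has three properties.

- It is Lipschitz. The correction term is $O(t)$ and is supported in $|r|\le2t$. Its derivatives in $r$ and $t\theta$ are therefore bounded, since the factor $t$ cancels each factor $1/t$. Also, $\beta^{-1}$ is Lipschitz on compact subsets of $\operatorname{Int}K$.
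- For fixed $p$, it is conjugate to $p-r$ by a diffeomorphism that fixes $p$, because $|w|>\kappa$. It equals $p-r$ for $|r|\ge2t_0$.
- For $r=t\theta$ with $t\le t_0$, we have $F(r,\beta(r))=t|w(t,\theta)|\,e(t_0,\theta)$, and $\theta^Te(t_0,\theta)<0$. For $|r|>t_0$, we have $F(r,\beta(r))=\beta(r)-r$. So $r^TF(r,\beta(r))\le-c|r|^2$ for some $c>0$.

By the first two properties, $\dot r=\varepsilon F(r,q)$ with $y=r$ is a forecaster on $K\times\{|r|\le2t_0\}$.

In closed loop, let $d=q-\beta(r)$. For some $L$ independent of $\varepsilon$, almost everywhere,

$$\tfrac d{dt}|r|\le\varepsilon(-c|r|+L|d|),\qquad\tfrac d{dt}|d|\le-|d|+\varepsilon L(|r|+|d|).$$

For small $\varepsilon$, the function $|r|+\frac c{2L}|d|$ decays exponentially. Hence $q\to0$. ∎

## VI. Concluding Remarks

The gap between exact and approximate derivative action is not only a matter of differentiator design. The spurious solutions of (5) carry an invariant that no added states can change. For nonsingular games with a unique strict equilibrium, this invariant decides whether forecasting can produce global convergence.

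Several questions remain open. Theorem 4.2 produces a nonconvergent solution, but we have not shown that such solutions fill a set of positive measure. Convergence from almost every initial state may still be attainable in twisted games. The forecasters of Section V use both utility matrices, and we do not know which untwisted games admit uncoupled ones. Finally, our proofs use continuous time, a convex state space, and stability under constant play. They do not cover randomized forecasters or those that depend on a clock.

## References

[1] H. Abdelraouf, V. Gupta, and J.S. Shamma. Stabilization limits of payoff-based higher-order replicator dynamics. arXiv:2608.15308, 2026.

[2] O. Biggar, C. Papadimitriou, and G. Piliouras. On the complexity of learning Nash equilibria. arXiv:2602.16016, 2026.

[3] S. Demichelis and K. Ritzberger. From evolutionary to strategic stability. *Journal of Economic Theory*, **113**:51–75, 2003.

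[4] D. Dimovski and R. Geoghegan. One-parameter fixed point theory. *Forum Mathematicum*, **2**:125–154, 1990.

[5] A. Dold. The fixed point index of fibre-preserving maps. *Inventiones Mathematicae*, **25**:281–297, 1974.

[6] D.P. Foster and S. Hart. Smooth calibration, leaky forecasts, finite recall, and Nash dynamics. *Games and Economic Behavior*, **109**:271–293, 2018.

[7] D.P. Foster and H.P. Young. On the impossibility of predicting the behavior of rational agents. *Proceedings of the National Academy of Sciences*, **98**(22):12848–12853, 2001.

[8] S. Hart and A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review*, **93**(5):1830–1836, 2003.

[9] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

[10] M.A. Krasnosel'skiĭ and P.P. Zabreĭko. *Geometrical Methods of Nonlinear Analysis*. Springer-Verlag, 1984.

[11] M.D. Kvalheim. Differential topology of the spaces of asymptotically stable vector fields and Lyapunov functions. arXiv:2503.10828, 2025.

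[12] J. Milionis, C. Papadimitriou, G. Piliouras, and K. Spendlove. An impossibility theorem in game dynamics. *Proceedings of the National Academy of Sciences*, **120**(41), 2023.

[13] J.W. Milnor. *Topology from the Differentiable Viewpoint*. University Press of Virginia, 1965.

[14] R. Savani and B. von Stengel. Unit vector games. *International Journal of Economic Theory*, **12**:7–27, 2016.

[15] P. Seibert and R. Suárez. Global stabilization of nonlinear cascade systems. *Systems & Control Letters*, **14**:347–352, 1990.

[16] J.S. Shamma and G. Arslan. Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria. *IEEE Transactions on Automatic Control*, **50**(3):312–327, 2005.

[17] L.S. Shapley. Some topics in two-person games. In *Advances in Game Theory*. Princeton University Press, 1964.

[18] A. Soleymani, G. Farina, P. Jaillet, and G. Piliouras. Homological barriers to stable learning of first-order Nash equilibria. arXiv:2611.11693, 2026.

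[19] S.A. Toonsi and J.S. Shamma. Higher-order uncoupled dynamics do not lead to Nash equilibrium — except when they do. In *Advances in Neural Information Processing Systems*, 2023.

[20] S.A. Toonsi and J.S. Shamma. Higher-order uncoupled learning dynamics and Nash equilibrium. arXiv:2506.10874, 2025.

[21] Y. Viossat. Evolutionary dynamics may eliminate all strategies used in correlated equilibrium. *Mathematical Social Sciences*, **56**:27–43, 2008.

[22] Q. Wang. Polynomial-time continuous updates for global Nash convergence in finite games. arXiv:2612.00811, 2026.
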